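# A Short Convergence Proof for a Branch and Cut Algorithm for Nonconvex Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the branch and cut algorithm of Audet, Hansen, Jaumard and Savard solves bounded nonconvex quadratically constrained quadratic programs, within prescribed tolerances, in finite time. One identity shows that each new branching value is at least a fixed distance from all earlier ones, for squares and products alike. The parameters of the tangent and paraboloid cuts are also spaced apart, so the model stops growing. The proof uses no limits and no closed formula for the branching values. We make the original description precise in three respects: two positivity tests carry an arbitrarily small fixed margin, product cuts refer to the box of the current node, and ties are settled. An example shows that without the margin the algorithm can run forever.

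**Key words:** Nonconvex programming, quadratic programming, RLT, branch and cut, finite convergence.

## 1 Introduction

The nonconvex quadratically constrained quadratic programming problem contains 0-1 and bilinear programming, and even its feasibility question is NP-hard. It may be written

$$QQP\qquad \min_{x\in X}\ Q^0(x)\quad\text{s.t.}\quad Q^k(x)\le r_k\ \ (\text{or } =r_k),\qquad k=1,\dots,\bar k,$$

where $X\subseteq\mathbb R^n$ is a polyhedron and the $Q^k$ are quadratic functions. Audet, Hansen, Jaumard and Savard [2] solve it by a branch and cut algorithm whose cuts and branching values are shared by the whole tree. Their main result, Theorem 5.2, states that an $\epsilon_r$-$\epsilon_z$-optimal solution is found in finite time, where $\epsilon_r,\epsilon_z>0$ are tolerances on feasibility and optimality. Our hypotheses on the problem are theirs: the variables are nonnegative, and pre-processing yields finite bounds on them.

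In this paper, we prove that theorem by showing that the algorithm never refines its model twice at nearly the same place. This simplifies the argument in three ways. First, squares, over-estimated products and under-estimated products, in both sons of a node, are covered by one computation. Second, the error-minimization results of [2] are not needed, since only an interval containing the branching value matters. Third, the counting is done in the shared model, so the order of the nodes and the reuse of branching values require no analysis.

The theorem is proved under three conventions, stated in Section 3.2. They concern a positive margin in two tests, the box to which product cuts refer, and ties. The margin is a change to the printed rules, for which the theorem is false if they are read literally.

Section 2 reviews earlier work and describes the relaxations. Section 3 states the algorithm. Section 4 shows that its refinements are spaced apart, and Section 5 deduces the theorem and gives the counterexample.

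## 2 Linearization of Quadratic Terms

### 2.1 Survey

McCormick [8] and Al-Khayyal and Falk [1] bound a product over a rectangle by linear functions that are exact on the boundary. This exactness drives the convergence proofs of [1] and of Sherali and Tuncbilek [10], where one branches at the relaxed solution and passes to the limit along nested boxes. Tuy [11] develops the general theory of such subdivisions, and Barros-González et al. [3] re-examine the guarantees of [10]. Other methods impose progress through the refinement rule: Belotti et al. [4] keep the branching point away from the bounds, and Burlacu, Geißler and Schewe [6] use refinements that make simplices arbitrarily small.

The closest argument to ours, and the only one we know for this algorithm, is the original one in [2]. (Numbering and comments refer to the January 1999 report.) It computes, for each son, an interval next to the branching value on which a square is accurately estimated. The idea that a branching value protects a neighborhood is therefore due to [2]. That proof leaves products to an analogy and does not discuss the cutting loop. Moreover, it keeps later *relaxed solutions* away from a branching value, whereas the algorithm branches at other points. We estimate the linearizations at the branching value itself.

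Our counting principle is the packing form of Kelley's argument [7], as used by Mutapcic and Boyd [9] and by Bertsimas and Cory-Wright [5]. We apply it to the parameters of the refinements rather than to the iterates.

### 2.2 Classes of Linearizations

Let $w_{ij}=w_{ji}$ estimate $x_ix_j$. The case $i=j$ is included, so $w_{ii}$ is the variable $v_i$ of [2]. As in [10], $[\,\cdot\,]_\ell$ replaces each product by its estimate. The *envelope inequalities* of a box $[a,b]$ are

$$[(x_i-a_i)(x_j-a_j)]_\ell\ge0,\qquad [(x_i-b_i)(x_j-b_j)]_\ell\ge0,\tag{1}$$

$$[(x_i-a_i)(x_j-b_j)]_\ell\le0,\qquad [(x_i-b_i)(x_j-a_j)]_\ell\le0.\tag{2}$$

The four classes of [2] are:

- $\mathcal C_I$: the tangents $[(x_i-s)^2]_\ell\ge0$;
- $\mathcal C_{II}$: the paraboloid cuts $[((x_i-s)+\gamma(x_j-t))^2]_\ell\ge0$;
- $\mathcal C_{III}$: the chords, that is, (2) with $i=j$;
- $\mathcal C_{IV}$: the product cuts, that is, (1) and (2) with $i\ne j$.

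### 2.3 Relaxation at a Node

Let $[\ell,u]\subseteq[0,U]^n$, with $U>0$, be the box obtained by pre-processing. The initial model consists of $x\in X$, the linearized constraints of QQP, and finitely many valid inequalities, among them the envelope inequalities of $[\ell,u]$. Nothing is ever removed from the model.

The *breakpoints* of $x_i$ are $\ell_i$, $u_i$ and the values at which $x_i$ has been branched on so far, anywhere in the tree. Each node has a box $[a,b]$ whose sides end at breakpoints. Its relaxation minimizes $[Q^0]_\ell$ over the model, with $x\in[a,b]$.

Chords and product cuts are switched by variables $\delta_i(s)\in[0,1]$, one per breakpoint and nonincreasing in $s$. The node fixes $\delta_i(s)=1$ for $s\le a_i$ and $\delta_i(s)=0$ for $s\ge b_i$. (A variable with $\ell_i=u_i$ needs no switches, as all its terms are exact.) The chord over $[s,t]$, and the product cut for the quadrant $x_i\ge s$, $x_j\ge t$, are stored as

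$$[(x_i-s)(x_i-t)]_\ell\le(u_i-\ell_i)^2\,(1-\delta_i(s)+\delta_i(t)),\tag{3}$$

$$[(x_i-s)(x_j-t)]_\ell\ge-(s-\ell_i)(u_j-t)(1-\delta_i(s))-(u_i-s)(t-\ell_j)(1-\delta_j(t)).\tag{4}$$

The other quadrants are obtained by reflection. For an envelope inequality of the node's own box, the right-hand side is zero.

**Proposition 2.1** *If a feasible point $x$ of QQP lies in the box of a node, then the relaxation at that node has value at most $Q^0(x)$.*

**Proof:** Put $w_{ij}=x_ix_j$, and set each free $\delta_i(s)$ to 1 if $x_i\ge s$ and to 0 otherwise. The initial model and the classes $\mathcal C_I$, $\mathcal C_{II}$ are satisfied. The product in (3) is positive only if $x_i<s$ or $x_i>t$, and then the right-hand side is at least $(u_i-\ell_i)^2$. The product in (4) is negative only if $x_i<s$, $x_j>t$, or $x_i>s$, $x_j<t$. It is then bounded below by the first or the second term on the right, respectively. ∎

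Let $(\hat x,\hat w)$ be the *current point*, that is, any optimal solution of the relaxation. Its *errors* are $e_{ij}=\hat w_{ij}-\hat x_i\hat x_j$. At this point, $[(x_i-s)(x_j-t)]_\ell$ takes the value

$$F_{ij}(s,t)=e_{ij}+(\hat x_i-s)(\hat x_j-t).\tag{5}$$

The envelope inequalities of $[\ell,u]$ give $0\le\hat w_{ij}\le U\hat x_j$, hence

$$|e_{ij}|\le U\hat x_j\le U^2.\tag{6}$$

In particular, $\hat x_j>0$ whenever $e_{ij}\neq0$.

## 3 Branch and Cut Algorithm

### 3.1 Description

A solution of the linearized constraints, with $\hat x\in X$, is *$\epsilon_r$-approximate* if $|e_{ij}|<\epsilon_r$ for all $i,j$. The incumbent value $\hat z$ is initially $+\infty$. Fix a margin $\sigma>0$, as small as desired.

**Pre-processing.** Tighten the bounds in rounds, each solving finitely many linear relaxations, until no bound improves by more than $\epsilon_r$ or infeasibility is detected. Then, starting with the root, process the open nodes in any order by the next two steps.

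**Cutting.** Solve the relaxation. Close the node if the relaxation is infeasible or its value is at least $\hat z-\epsilon_z$. Otherwise, apply the following rules once to each index and each pair of distinct indices.

- If $e_{ii}\le-\epsilon_r$, add the tangent at $\alpha=(\sqrt2-1)\hat x_i+(2-\sqrt2)\sqrt{\hat w_{ii}}$.
- Put $\alpha_k=(\hat x_k+\sqrt{\hat w_{kk}})/2$ and $\tau_k=F_{kk}(\alpha_k,\alpha_k)$ for $k=i,j$, and $\pi=F_{ij}(\alpha_i,\alpha_j)$. If $e_{ii}>0$, $e_{jj}>\sigma$ and $\pi^2-\tau_i\tau_j>\sigma$, add the paraboloid cut with $(s,t,\gamma)=(\alpha_i,\alpha_j,-\pi/\tau_j)$.
- For $i\ne j$, add (1) if $e_{ij}\le-\epsilon_r$ and (2) if $e_{ij}\ge\epsilon_r$, omitting inequalities already in the model.

Repeat this step until it adds nothing. If the current point is then $\epsilon_r$-approximate, make it the incumbent and close the node. Otherwise, branch.

**Branching.** Choose $i,j$, possibly equal, with $|e_{ij}|\ge\epsilon_r$. If $]a_i,b_i[$ contains breakpoints of $x_i$, let $\alpha$ be one of them. If it contains none, create a breakpoint $\alpha$ as follows and add the chords over $[a_i,\alpha]$ and $[\alpha,b_i]$.

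- For $i=j$, take $\alpha$ between $\hat x_i$ and $\sqrt{\hat w_{ii}}$.
- For $i\ne j$, take $\alpha$ between $\hat x_i$ and $\hat w_{ij}/\hat x_j$. If $a_j<\sigma$, go at most two thirds of the way from $\hat x_i$.

The tangents at the ends of the new chords may be added with them. Replace the node by two sons, with $x_i\le\alpha$ and $x_i\ge\alpha$.

### 3.2 Relation to the Original Description

The algorithm of [2] selects the node with the best bound, the term with the largest error, a neighboring breakpoint for reuse, and error-minimizing values of $\alpha$ in the above intervals. These are particular choices among those allowed here. Our conventions are the following.

*i- Margin.* The cutting step of [2] is meant to refine only up to a tolerance, but its paraboloid test is printed with $\sigma=0$. Example 5.2 shows that this can prevent termination. Also, its formula for the branching value of a product divides by the lower evaluation point of $x_j$, here $a_j$, which may vanish. The clause for $a_j<\sigma$ supplies a value in that case (see also Remark 4.4).

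*ii- Product cuts.* The cutting step of [2] indexes these cuts by two values of $x_i$, although they are defined by one value of $x_i$ and one of $x_j$. It also says that they use variables $\delta$ that are already fixed. We read them as the envelope inequalities of the node's box.

*iii- Ties.* An error of absolute value exactly $\epsilon_r$ calls for refinement, and a breakpoint equal to $\hat x_i$ is available for reuse.

## 4 Spacing of the Refinements

Consider any run of the algorithm, finite or not, and put $\theta=\min\{1/3,\ \sigma/U\}$. Two elementary facts are needed.

**Lemma 4.1** *Let $\omega_1,\omega_2,\dots$ lie in a bounded set $\Omega\subset\mathbb R^d$, and let $\mu,L>0$. Suppose that for each $k$ some $L$-Lipschitz function on $\Omega$ is at least $\mu$ at $\omega_k$ and at most 0 at $\omega_1,\dots,\omega_{k-1}$. Then the sequence is finite.*

**Proof:** Any two terms are at distance at least $\mu/L$. ∎

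**Lemma 4.2** *Let $e_{ij}\ne0$ and $\alpha=\hat x_i+\lambda e_{ij}/\hat x_j$ with $0\le\lambda\le1$, and let $t\ge0$. If $\lambda\le2/3$ or $t\ge\sigma$, then $F_{ij}(\alpha,t)/e_{ij}\ge\theta$.*

**Proof:** Substitution in (5) gives

$$\frac{F_{ij}(\alpha,t)}{e_{ij}}=(1-\lambda)+\lambda\,\frac{t}{\hat x_j}.$$

This is at least $1/3$ in the first case and at least $\min\{1,\sigma/U\}$ in the second. ∎

### 4.1 Refinement by Branching

**Proposition 4.3** *Each new breakpoint lies in the open side $]a_i,b_i[$ being split, and only finitely many are created.*

**Proof:** When a breakpoint $\alpha$ is created from the pair $i,j$, define

$$h(s)=\min_{t\in\{a_j,b_j\}}\operatorname{sign}(e_{ij})\,F_{ij}(s,t).$$

By (5), $h$ is concave and $U$-Lipschitz, and $h(\hat x_i)=|e_{ij}|>0$.

The current point satisfies (1) if $e_{ij}<0$, and (2) if $e_{ij}>0$. For $i\neq j$, this holds because the cutting step has stopped. For $i=j$, the same fact forces $e_{ii}>0$, and the chord is in the model because $a_i$ and $b_i$ are consecutive breakpoints. Hence $h(a_i)\le0$ and $h(b_i)\le0$. By concavity, $h\le0$ everywhere outside $]a_i,b_i[$, and so at every earlier breakpoint of $x_i$.

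Write $\alpha=\hat x_i+\lambda e_{ij}/\hat x_j$. For a square, $0\le\lambda\le1/2$, since $\sqrt{\hat w_{ii}}-\hat x_i\le e_{ii}/(2\hat x_i)$. For a product, $0\le\lambda\le1$, and either $\lambda\le2/3$ or $a_j\ge\sigma$. Lemma 4.2 thus gives $h(\alpha)\ge\theta\epsilon_r$. It follows that $\alpha\in\,]a_i,b_i[$, and Lemma 4.1 applies to the successive breakpoints of each variable. ∎

**Remark 4.4** The clause for $a_j<\sigma$ need never override the branching formula of [2] where that formula is defined. For under-estimated products, where [2] gives no formula, choose $\lambda\le2/3$. Then every new breakpoint satisfies $\alpha\ge\hat x_i/3\ge\epsilon_r/(3U)$, by (6) and the symmetry of $e_{ij}$. If $\sigma$ is smaller than this number and than all positive $\ell_j$, then $a_j<\sigma$ means exactly $a_j=0$.

### 4.2 Refinement by Cutting

**Proposition 4.5** *The cutting steps add only finitely many inequalities in the whole run.*

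**Proof:** A product cut is determined by two breakpoints and a quadrant, and is added at most once. By Proposition 4.3, there are finitely many.

For tangents and paraboloid cuts, fix the class and the indices. When a cut is added, let $h(\omega)$ be minus the left-hand side, at the current point, of the member of that class with parameter $\omega$. Earlier cuts are satisfied, so $h\le0$ at their parameters. We check the other hypotheses of Lemma 4.1.

For a tangent, $h(s)=-F_{ii}(s,s)$ is $2U$-Lipschitz on $\Omega=[0,U]$. The new parameter $\alpha\in\Omega$ has the form of Lemma 4.2 with

$$\lambda=(2-\sqrt2)\,\frac{\hat x_i}{\hat x_i+\sqrt{\hat w_{ii}}}\le\frac23 ,$$

so $h(\alpha)\ge\theta\epsilon_r$.

For a paraboloid cut, (5) and (6) give $|\pi|\le2U^2$ and $\sigma<e_{jj}\le\tau_j\le2U^2$. The new parameter therefore lies in $\Omega=[0,U]^2\times[-2U^2/\sigma,\,2U^2/\sigma]$, and $h$ takes there the value

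$$-(\tau_i+2\gamma\pi+\gamma^2\tau_j)=\frac{\pi^2-\tau_i\tau_j}{\tau_j}\ge\frac{\sigma}{2U^2}.$$

Finally, $h$ is a polynomial of degree four in $(s,t,\gamma)$ whose coefficients are bounded in terms of $U$. One Lipschitz constant on $\Omega$ thus serves for all current points. ∎

## 5 Finite Convergence

### 5.1 The Theorem

In Definition 5.1 of [2], an $\epsilon_r$-approximate solution of value $\hat z$ is *$\epsilon_r$-$\epsilon_z$-optimal* if $z^*-\hat z<\epsilon_z$, where $z^*$ is the infimum of $[Q^0]_\ell$ over all $\epsilon_r$-approximate solutions. As printed, this inequality is automatic, since $z^*\le\hat z$. We therefore also prove the comparison with the true optimum that the pruning rule is designed to give.

**Theorem 5.1** *Let $\epsilon_r,\epsilon_z,\sigma>0$, and let QQP have nonnegative variables for which pre-processing yields finite bounds. The algorithm of Section 3.1, and in particular that of [2] under the conventions of Section 3.2, stops after solving finitely many linear programs. If it ends without an incumbent, then QQP is infeasible. Otherwise the incumbent is $\epsilon_r$-$\epsilon_z$-optimal, and its value satisfies*

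$$\hat z\le Q^0(x)+\epsilon_z\quad\text{for every feasible point $x$ of QQP.}\tag{7}$$

**Proof:** Once the bounds are finite, each round of pre-processing but the last decreases $\sum_i(u_i-\ell_i)$ by more than $\epsilon_r$. This phase is therefore finite.

By Proposition 4.3, the breakpoints of the whole run divide $[\ell,u]$ into finitely many cells. Each branching splits a union of cells into two nonempty unions of cells, so there are fewer branchings than cells. Each relaxation solved either ends the processing of a node or leads to a new cut. By Proposition 4.5, the algorithm stops.

A feasible point $x$ lies in the box of some leaf of the final tree. By Proposition 2.1, the last relaxation at that leaf has a value $z\le Q^0(x)$. When the leaf was closed, either $z\ge\hat z-\epsilon_z$ or $\hat z$ was set to $z$. Since $\hat z$ never increases, (7) holds at the end, and in particular there is an incumbent. Every incumbent is $\epsilon_r$-approximate, and hence also satisfies $z^*-\hat z\le0<\epsilon_z$. ∎

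The proof also bounds the size of the tree. Each new breakpoint is at least $\theta\epsilon_r/U$ away from the earlier ones, so there are fewer than $\lceil U^2/(\theta\epsilon_r)\rceil^{\,n}$ branchings.

### 5.2 Need for a Margin

**Example 5.2** Take $\sigma=0$ and a large constant $K$, and consider

$$\begin{array}{ll}\min & K(x_1^2-4x_1+x_2^2-4x_2)-x_1x_2\\ \text{s.t.}& x_i^2\ge3x_i,\quad x_i^2\ge5x_i-4,\quad 0\le x_i\le4,\qquad i=1,2.\end{array}$$

The feasible set is $\{0,4\}^2$, so the bounds cannot be improved. Start from the linearized constraints and the envelope inequalities of $[0,4]^2$. Each $(x_i,w_{ii})$ ranges over the triangle with vertices $(0,0)$, $(2,6)$ and $(4,16)$. On this triangle, $w_{ii}-4x_i$ grows at least linearly with the distance from its minimizer $(2,6)$.

Put $\alpha=(2+\sqrt6)/2$. The inequalities (2) for $w_{12}$, and the paraboloid cuts with $s=t=\alpha$ and $-2\le\gamma\le-1$, bound $w_{12}$ above by affine functions with uniformly bounded coefficients. So one value of $K$ ensures that, whichever of these cuts are present, the relaxed optimum has $(\hat x_i,\hat w_{ii})=(2,6)$ for $i=1,2$, with $\hat w_{12}$ as large as possible.

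At such a point, $\tau_1=\tau_2=\tau$ with $\tau=2+(\alpha-2)^2$. Initially $\hat w_{12}=8$, so $\pi=\tau+2\in\,]\tau,2\tau[$. Whenever $\pi\in\,]\tau,2\tau[$, the cut with $\gamma=-\pi/\tau$ is added, and the next value of $\pi$ is

$$\tfrac12\left(\pi+\tau^2/\pi\right)\in\,]\tau,\pi[.$$

This is Heron's iteration, which approaches $\tau$ without reaching it. No other rule adds a cut, and there is no incumbent to close the node. The cutting step at the root therefore never ends. ∎

## References

[1] AL-KHAYYAL F.A. and FALK J.E. (1983), "Jointly Constrained Biconvex Programming," *Mathematics of Operations Research* 8, 273–286.

[2] AUDET C., HANSEN P., JAUMARD B. and SAVARD G. (1999), "A Branch and Cut Algorithm for Nonconvex Quadratically Constrained Quadratic Programming," Report CRPC-TR99783-S, Rice University. Revised version in *Mathematical Programming* 87 (2000), 131–152.

[3] BARROS-GONZÁLEZ A., GONZÁLEZ-DÍAZ J., GONZÁLEZ-RODRÍGUEZ B. and RODRÍGUEZ ACEVEDO I. (2026), "A Note on the Convergence Guarantees of RLT-Based Algorithms for Polynomial Optimization," arXiv:2606.21483.

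[4] BELOTTI P., LEE J., LIBERTI L., MARGOT F. and WÄCHTER A. (2009), "Branching and Bounds Tightening Techniques for Non-Convex MINLP," *Optimization Methods and Software* 24, 597–634.

[5] BERTSIMAS D. and CORY-WRIGHT R. (2019), "On Polyhedral and Second-Order Cone Decompositions of Semidefinite Optimization Problems," arXiv:1910.03143.

[6] BURLACU R., GEISSLER B. and SCHEWE L. (2019), "Solving Mixed-Integer Nonlinear Programmes Using Adaptively Refined Mixed-Integer Linear Programmes," *Optimization Methods and Software*, doi:10.1080/10556788.2018.1556661.

[7] KELLEY J.E. (1960), "The Cutting-Plane Method for Solving Convex Programs," *Journal of the Society for Industrial and Applied Mathematics* 8, 703–712.

[8] McCORMICK G.P. (1976), "Computability of Global Solutions to Factorable Nonconvex Programs: Part I, Convex Underestimating Problems," *Mathematical Programming* 10, 147–175.

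[9] MUTAPCIC A. and BOYD S. (2009), "Cutting-Set Methods for Robust Convex Optimization with Pessimizing Oracles," *Optimization Methods and Software* 24, 381–406.

[10] SHERALI H.D. and TUNCBILEK C.H. (1992), "A Global Optimization Algorithm for Polynomial Programming Problems Using a Reformulation-Linearization Technique," *Journal of Global Optimization* 2, 101–112.

[11] TUY H. (1998), *Convex Analysis and Global Optimization*, Kluwer, Dordrecht.
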